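\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,cite}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{problem}{Problem}
\newtheorem{remark}{Remark}[section]
\newtheorem*{examA}{Example~A}
\newtheorem*{examB}{Example~B}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\calclayout

\begin{document}
\title[Prescribing moving singularities]{Prescribing the moving singularities of the fast diffusion equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which closed subsets of space-time are singular sets of nonnegative solutions of $u_t=\Delta u^m$, for $0<m<1$ and in any dimension. A point is called singular if the solution is unbounded near it. No regularity is required of the set, and no growth condition of the solution. A closed nowhere dense set occurs if and only if each of its points has one of two properties: the singularity has been at rest there for some time, or every portion of the set around that point has a spatial projection of positive Bessel capacity $C_{2,1/(1-m)}$. If no standing singularity issues from the initial time, such a set can be produced from a positive constant state by a source carried by the set. The integral of the solution over a bounded open set meeting the part of positive capacity can then also be steered to any value above the uncontrolled one. As consequences, we characterize the removable sets, the continuous paths that a point singularity can follow, and the admissible finite nonnegative sources.
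\end{abstract}
\maketitle

\section{Introduction and preliminaries}

Singular solutions of diffusion equations describe concentrated sources of mass or heat and, in geometry, metrics that blow up along a set. This set may change with time. Before trying to steer it, one has to know which motions the equation allows. We answer this question for the fast diffusion equation
\begin{equation}\label{fde}
u_t=\Delta u^m,\qquad x\in\R^n,\quad n\ge1,\quad 0<m<1.
\end{equation}

Two lines of work lead to it.
\begin{description}
\item[(a)] Precup, Stan and Du \cite{psd} studied ordinary differential equations whose singular point depends on the control, and used an intermediate value argument to prescribe the integral of the solution. They proposed to carry such problems over to partial differential equations with moving singularities, and referred to the study \cite{fty24} of \eqref{fde} in one dimension.
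\item[(b)] In higher dimensions, moving singularities of \eqref{fde} have been constructed for particular shapes. Fila, Takahashi and Yanagida \cite{fty19} obtained point singularities moving along suitable smooth paths when $m>(n-2)/(n-1)$; see also \cite{fm,fmty}. Together with King \cite{fkty}, they obtained solutions singular on a growing smooth curve when $m>(n-3)/(n-1)$.
\end{description}

There are also obstructions. Brezis and Friedman \cite{bf} showed that a Dirac mass does not diffuse if $m\le(n-2)/n$. Pierre \cite{pierre} characterized the admissible initial measures by the capacity $C_{2,1/(1-m)}$, and his theorem is the closest antecedent of ours. Standing and expanding singular sets are studied in \cite{cv,vaz06}, and the removability of fixed submanifolds for the Yamabe flow in \cite{schulz}. For the heat equation, the removability of a moving point under a growth condition is treated in \cite{ty}. To our knowledge, the literature contains no necessary and sufficient condition for a general moving set to be a singular set of \eqref{fde}.

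Fix $0<T<\infty$ and put
\[
Q=\R^n\times(0,T),\qquad \pi(x,t)=x,\qquad q=\frac1{1-m},\qquad \beta=\frac1m .
\]
The exponents $q$ and $\beta$ are conjugate. A \emph{solution} in an open set is a continuous function $u\ge0$ that satisfies \eqref{fde} there in the sense of distributions. The letter $K$ always denotes a relatively closed subset of $Q$. We say that $K$ is the \emph{singular set} of $u$ if $u$ is a solution in $Q\setminus K$ and is unbounded on $O\setminus K$ for every open $O\subset Q$ that meets $K$.

Our controls are finite measures $\mu\ge0$ on $Q$. They act through
\begin{equation}\label{cp}
\begin{cases}
u_t-\Delta u^m=\mu &\text{in }Q,\\
u(\cdot,0)=c,
\end{cases}
\end{equation}
where $c>0$ is a constant. A solution of \eqref{cp} is a function $u\ge c$ with $u-c\in L^\infty(0,T;L^1(\R^n))$ which, extended by $c$ to $t\le0$, satisfies the equation in $\mathcal D'(\R^n\times(-\infty,T))$.

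\begin{problem}[control problem]
Given $K$, a bounded open set $D\subset Q$ and a number $p$, find a control $\mu$ carried by $K$ and a solution $u$ of \eqref{cp} such that
\[
K\text{ is the singular set of }u\qquad\text{and}\qquad \iint_D u\,dx\,dt=p .
\]
\end{problem}

Call a subset of $\R^n$ \emph{null} if its Bessel capacity $C_{2,q}$ is zero, and define
\[
K^*=\{z\in K:\ \pi(K\cap O)\text{ is not null for any open set }O\ni z\}.
\]
We work with the following conditions.
\begin{itemize}
\item[\textbf{(h1)}] $K$ has empty interior.
\item[\textbf{(h2)}] For each $(x,t)\in K\setminus K^*$ there is $\delta>0$ such that $\{x\}\times[t-\delta,t]\subset K$.
\item[\textbf{(h3)}] $K$ contains no segment of the form $\{x\}\times(0,\delta]$.
\end{itemize}

Our main result (Theorem \ref{main}) is that \emph{$K$ is the singular set of some solution if and only if it satisfies} (h1) \emph{and} (h2). If (h3) also holds and $D$ meets $K^*$, the control problem is solvable for every $p>c|D|$ (Theorem \ref{control}). In particular, the speed of a singularity plays no role. What matters is the capacity of the region that it sweeps.

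We first record what the conditions say about the shape of $K$.

\begin{lemma}\label{root}
The set $K^*$ is closed in $Q$, the set $\pi(K\setminus K^*)$ is null, and $(K^*)^*=K^*$. Under \emph{(h2)} and \emph{(h3)}, for each $(x_0,t_1)\in K$ there is $t_0\in(0,t_1]$ with
\[
(x_0,t_0)\in K^*,\qquad \{x_0\}\times[t_0,t_1]\subset K,
\]
and such that either $t_0=t_1$ or $\{x_0\}$ is null.
\end{lemma}

\begin{proof}
The first assertions follow from the definition and the countable subadditivity of capacity. If $(x_0,t_1)\in K^*$, take $t_0=t_1$. Otherwise $\{x_0\}$ is null, and we let $t_0$ be the infimum of those $t$ for which $\{x_0\}\times[t,t_1]\subset K$. By (h3), $t_0>0$, so $(x_0,t_0)\in K$. By (h2) and the minimality of $t_0$, this point lies in $K^*$.
\end{proof}

\begin{examA}
Let $2q<n$ and $0<t_0<t_1<T$. The classical separable solution
\[
u(x,t)=\left(\frac{2m(n-2q)(t_1-t)_+}{|x|^2}\right)^{q}
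\]
has the singular set $K=\{0\}\times(0,t_1]$, and $K^*=\emptyset$. So capacity alone cannot describe singular sets. The shorter segment $\{0\}\times[t_0,t_1]$ violates (h2) at its lower end and is not a singular set. It becomes one if we add a closed ball $\overline B\times\{t_0\}$ with $0\in B$.
\end{examA}

Section 2 contains the auxiliary lemmas and the two main theorems. The necessity of (h2) comes from combining the local $L^1$ estimate of Herrero and Pierre \cite{hp} with capacitary cut-off functions, as in \cite{bp,pierre}. Sufficiency presents two difficulties. A moving source must leave no singular trail behind it, and each standing singularity must disappear exactly when $K$ says so, although no source can act on it. We handle the first by a barrier (Lemma \ref{local}) and the second by a threshold argument in the control parameter (Lemma \ref{step}). Section 3 treats removable sets and moving points, and Section 4 treats general sources.

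We end this section with the known results that we use. Let $G$ be the kernel of $(I-\Delta)^{-1}$ and, for $n\ge3$, let $N(x)=c_n|x|^{2-n}$ be the kernel of $(-\Delta)^{-1}$.

\begin{theorem}[{\cite[Chapters 2, 3 and 5]{ah}}]\label{cap}
Let $E\subset\R^n$ be compact and nonempty.
\begin{enumerate}[\upshape(i)]
\item If $E$ is null, there are $\eta_j\in C_c^\infty(\R^n)$, supported in any prescribed neighbourhood of $E$, with $0\le\eta_j\le1$, $\eta_j=1$ near $E$, and $\eta_j\to0$ in $W^{2,q}$ and almost everywhere.
\item If $E$ is not null, it carries a finite measure $\nu\ge0$, $\nu\ne0$, with $G*\nu\in L^\beta(\R^n)$.
\item If $\dim_H E>n-2q$, then $E$ is not null. If $2q<n$ and $\mathcal H^{n-2q}(E)<\infty$, then $E$ is null.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[Lemma 3.1]{hp}, \cite[Theorem 2.1]{bv}, \cite{sacks}}]\label{est}
Let $u$ be a smooth positive solution in $\overline B_{R'}\times[s,t]$, and let $R<R'$.
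\begin{enumerate}[\upshape(i)]
\item $\int_{B_R}u(t)\le C\int_{B_{R'}}u(s)+C(t-s)^q$.
\item If $r\ge1$, $2qr>n$ and $\vartheta=1/(2r-n(1-m))$, then
\[
\sup_{B_R}u(t)\le C(t-s)^{-n\vartheta}\Big(\int_{B_{R'}}u(s)^r\Big)^{2\vartheta}+C(t-s)^q .
\]
\end{enumerate}
The constants depend only on $n,m,r,R,R'$. Moreover, a uniformly bounded family of smooth positive solutions in an open set is locally equicontinuous.
\end{theorem}

Between two positive constants, \eqref{fde} is uniformly parabolic. In that range we use the classical theory freely: solvability, smoothness and comparison \cite{lsu,vaz07}. In particular, we have the following statement, whose last part is due to B\'enilan and Crandall \cite{bc}.

\begin{theorem}\label{cl}
Let $0\le u_s-c\in L^1\cap L^\infty(\R^n)$ and $0\le f\in C_c^\infty(\R^{n+1})$. The problem $u_t=\Delta u^m+f$, $u(s)=u_s$, has a unique bounded solution with $0\le u-c\in C([s,T];L^1)$, and it is smooth for $t>s$. If $u_s=c$, then $u-c$ and its derivatives decay rapidly as $|x|\to\infty$. Two such solutions satisfy
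\begin{equation}\label{contr}
\|(u-\tilde u)_+(t)\|_1\le\|(u-\tilde u)_+(s)\|_1+\int_s^t\|(f-\tilde f)_+\|_1\,d\tau .
\end{equation}
Let $v$ solve \eqref{fde} for $s\le t\le s+\delta$ and lie between two positive constants, either in $\R^n$ or in a ball with a constant boundary value. Then $(t-s)^{-q}v(x,t)$ is nonincreasing in $t$, and therefore
\begin{equation}\label{BC}
v(x,s+\delta)^m\le\frac q\delta\int_s^{s+\delta}v(x,t)^m\,dt .
\end{equation}
\end{theorem}

\section{Auxiliary lemmas and the controllability result}

\subsection{Singularities with a null projection}

We begin with a standard approximation, based on monotonicity in $H^{-1}$.

\begin{lemma}\label{approx}
A bounded distributional solution $u\ge0$ of \eqref{fde} has a continuous representative. If $v>0$ is smooth and $v_t\ge\Delta v^m$, then
\begin{equation}\label{kato}
\partial_t(u-v)_+\le\Delta(u^m-v^m)_+\qquad\text{in }\mathcal D'.
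\end{equation}
\end{lemma}

\begin{proof}
Both statements are local. Let $u_\varepsilon$ and $w_\varepsilon$ be the space-time mollifications of $u$ and $u^m+\varepsilon$, so that $\partial_tu_\varepsilon=\Delta w_\varepsilon$. Work in a small cylinder $B\times(t_1,t_2)$. For almost every choice of $t_1$, we have $w_\varepsilon^\beta(t_1)-u_\varepsilon(t_1)\to0$ in $L^2(B)$ along a sequence $\varepsilon\to0$.

Let $v_\varepsilon>0$ solve \eqref{fde} with $v_\varepsilon^m=w_\varepsilon$ on the parabolic boundary. These functions are uniformly bounded, and
\[
\frac12\frac d{dt}\|v_\varepsilon-u_\varepsilon\|_{H^{-1}(B)}^2=-\int_B(v_\varepsilon-u_\varepsilon)(v_\varepsilon^m-w_\varepsilon).
\]
Since $u_\varepsilon\to u$ and $w_\varepsilon\to u^m$ in $L^2$, it follows that $\iint(v_\varepsilon-u)(v_\varepsilon^m-u^m)\to0$. Hence $v_\varepsilon\to u$ in $L^2$, and locally uniformly by Theorem \ref{est}. Kato's inequality gives \eqref{kato} for $v_\varepsilon$, and we pass to the limit.
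\end{proof}

On a ball $B_R(x_0)$ consider the function
\begin{equation}\label{b}
b(x)=L\,(R^2-|x-x_0|^2)^{-2/(\beta-1)} .
\end{equation}
A direct computation gives $\Delta b\le C(n,m,R)L^{1-\beta}b^\beta$. We always take $L$ so large that $\Delta b\le b^\beta$.

\begin{lemma}\label{nec}
If $K$ is the singular set of a solution $u$, then \emph{(h1)} and \emph{(h2)} hold.
\end{lemma}

\begin{proof}
Condition (h1) is immediate from the definition. Suppose that (h2) fails at $(x_0,t_0)\in K\setminus K^*$. Then $(x_0,t_1)\notin K$ for some times $t_1<t_0$ arbitrarily close to $t_0$. We can therefore choose $t_1<t_0<t_2$ and a ball $B$ centred at $x_0$ such that $\overline B\times\{t_1\}$ misses $K$ and the compact set
\[
E=\pi\big(K\cap(\overline B\times[t_1,t_2])\big)
\]
is null. Take $b$ on $B$ as in \eqref{b}, with $b\ge u(t_1)^m$, and put $v=(e^{t-t_1}b)^\beta$. Then $v_t\ge\Delta v^m$ for $t\ge t_1$.

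Let $\eta_j$ be given by Theorem \ref{cap}(i), fix an integer $k>2q$, and set
\[
\psi_j=(1-\eta_j)^k,\qquad y_j(t)=\int_B(u-v)_+(t)\,\psi_j .
\]
The function $u$ is bounded on $(\overline B\cap\supp\psi_j)\times[t_1,t_2]$, while $v\to\infty$ at $\partial B$. On that set, therefore, $(u-v)_+$ vanishes near $\partial B$, and $\psi_j$ can be used as a test function in \eqref{kato}. Since $(u^m-v^m)_+\le(u-v)_+^m$ and $y_j(t_1)=0$, H\"older's inequality gives
\[
y_j(t)\le\varepsilon_j\int_{t_1}^ty_j^m\,d\tau,\qquad
\varepsilon_j^q=\int_{\{\psi_j>0\}}|\Delta\psi_j|^q\psi_j^{1-q}\le C\int\big(|\Delta\eta_j|^q+|\nabla\eta_j|^{2q}\big).
\]
By the Gagliardo--Nirenberg inequality $\|\nabla\eta_j\|_{2q}^2\le C\|\eta_j\|_\infty\|D^2\eta_j\|_q$, we have $\varepsilon_j\to0$. Hence $\max y_j\le(\varepsilon_j(t_2-t_1))^q\to0$. By Fatou's lemma and continuity, $u\le v$ in $(B\times[t_1,t_2])\setminus K$. So $u$ is bounded near $(x_0,t_0)$, a contradiction.
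\end{proof}

\subsection{Sources that leave no singular trail}

When $2q>n$, Theorem \ref{est}(ii) with $r=1$ bounds a solution locally by its mass at an earlier time. This fails when $2q\le n$, and we need a substitute. In this range $n\ge3$.

Let $U=N*\nu$, where $\nu\ge0$ is a nonzero finite measure with compact support. We call $U$ \emph{tame} if $U\in L^\beta_{\rm loc}(\R^n)$ and
\[
\omega_U(M):=\sup_{\R^n}\,N*\big(U^{\beta-1}\mathbf 1_{\{U>M\}}\big)\longrightarrow0\qquad\text{as }M\to\infty .
\]
Positive multiples and finite sums of tame potentials are tame, since $U_1+U_2\le2\max(U_1,U_2)$. Part (i) of the next lemma adapts the proof of the boundedness principle for nonlinear potentials \cite[Section 2.6]{ah}. Part (ii) rests on a pointwise inequality of the kind used by Kalton and Verbitsky \cite{kv}.

\begin{lemma}\label{tame}
Assume that $2q\le n$.
\begin{enumerate}[\upshape(i)]
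\item A compact set that is not null carries a probability measure $\nu$ such that $G*\nu\in L^\beta$ and $N*\nu$ is tame.
\item If $U$ is tame and $A>0$, there are a function $Z$ and a constant $C_1$ such that
\[
U\le Z\le2U,\qquad-\Delta Z\ge0,\qquad-\Delta Z\ge AZ^\beta-C_1\quad\text{in }\mathcal D'(\R^n).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $\nu_0$ from Theorem \ref{cap}(ii). Since $N\le CG$ on bounded sets, $U_0=N*\nu_0$ belongs to $L^\beta_{\rm loc}$. It also vanishes at infinity. The functions $g_M=N*(U_0^{\beta-1}\mathbf 1_{\{U_0>M\}})$ decrease with $M$, and
\[
\int g_M\,d\nu_0=\int_{\{U_0>M\}}U_0^\beta\longrightarrow0 .
\]
By Egorov's theorem, $g_M\to0$ uniformly on a compact set $E$ with $\nu_0(E)>0$. Put $U=N*(\nu_0|_E)\le U_0$ and $\alpha=3^{n-2}$.

Given $x$, let $x'$ be a nearest point of $E$, and let $d=|x-x'|$. If $|y-x|\ge d/2$, then $N(x-y)\le\alpha N(x'-y)$. If $|y-x|<d/2$, the point $y'=y+x'-x$ satisfies $|y'-z|\le3|y-z|$ for all $z\in E$. In this case $U(y)\le\alpha U_0(y')$ and $N(x-y)=N(x'-y')$. Integrating over the two regions, we get
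\[
\omega_U(M)\le\sup_E\big(\alpha g_M+\alpha^{\beta-1}g_{M/\alpha}\big)\longrightarrow0 .
\]
It remains to normalize $\nu_0|_E$.

(ii) The triangle inequality gives
\[
N(x-y)N(y-z)\le2^{n-2}N(x-z)\big(N(x-y)+N(y-z)\big).
\]
Multiply by $U(y)^{\beta-1}\mathbf 1_{\{U(y)>M\}}$ and integrate with respect to $dy\,d\nu(z)$. This yields
\[
N*\big(U^\beta\mathbf 1_{\{U>M\}}\big)\le2^{n-1}\omega_U(M)\,U .
\]
For large $M$, the superharmonic function $Z=U+2^\beta A\,N*(U^\beta\mathbf 1_{\{U>M\}})$ therefore lies between $U$ and $2U$. Also $-\Delta Z\ge2^\beta A(U^\beta-M^\beta)\ge AZ^\beta-2^\beta AM^\beta$.
\end{proof}

A tame potential may be infinite on the whole region swept by a source. Nevertheless, a solution whose potential is dominated by it is bounded after an arbitrarily short time.

\begin{lemma}\label{local}
Let $R,\delta,M>0$, and let all balls have the same fixed centre. Let $u\ge c$ be a smooth solution in $\overline B_{6R}\times[s,s+5\delta]$ with $\int_{B_{6R}}u(s)\le M$. If $2q\le n$, assume also that
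\begin{equation}\label{dom}
W:=N*\big((u(s)-c)\mathbf 1_{B_{6R}}\big)\le U*\rho+M\qquad\text{a.e. in }B_{6R},
\end{equation}
where $U$ is tame and $\rho$ is a probability measure on $\{|x|\le1\}$. Then
\[
u\le C\qquad\text{in }B_R\times[s+3\delta,s+5\delta],
\]
where $C$ does not depend on $u$, $s$ or $\rho$.
\end{lemma}

\begin{proof}
For $2q>n$, use Theorem \ref{est}(ii) with $r=1$. Let $2q\le n$. Since $W$ is continuous, we can mollify \eqref{dom} and increase $M$ by one. We may thus assume that $\rho$ is a smooth density supported in $\{|x|\le2\}$ and that \eqref{dom} holds everywhere in $B_{3R}$. Put $s_1=s+\delta$ and $s_2=s+2\delta$.

\emph{Step 1: a pointwise bound at time $s_1$.} Let $L_0$ be the maximum of $u$ on the cylinder. Take $\chi\in C_c^\infty(B_{6R})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{5R}$. Let $v$ solve \eqref{fde} in $B_{6R}$ with boundary value $L_0$ and $v(s)=\chi u(s)+(1-\chi)L_0$. Then $v\ge u\ge c$. The function $w=\int_s^{s_1}v^m\,dt$ satisfies
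\[
\Delta w=v(s_1)-u(s)\ge c-u(s)=\Delta W\qquad\text{in }B_{5R}.
\]
Theorem \ref{est}(i), applied in $B_{5R}$, bounds $\int_{B_{4R}}w$ independently of $L_0$. As $w-W$ is subharmonic and $W\ge0$, the mean value inequality gives $w\le W+C$ in $B_{3R}$. By \eqref{BC},
\begin{equation}\label{s1}
u(s_1)^m\le v(s_1)^m\le\frac q\delta\,U*\rho+C_2\qquad\text{in }B_{3R}.
\end{equation}

\emph{Step 2: a barrier that weakens the singularity.} Set
\[
\theta=\frac1n,\qquad\kappa=1+\frac q\delta,\qquad\Lambda=\frac{2\beta q\,3^\beta}{\theta\delta}.
\]
Apply Lemma \ref{tame}(ii) to $(q/\delta)U$ with $A=2\Lambda$, and put $S=Z*\rho$. This function is smooth and positive. By Jensen's inequality,
\[
-\Delta S\ge0,\qquad-\Delta S\ge2\Lambda S^\beta-C_1,\qquad\int_{B_{3R}}S^\beta\le C .
\]
Take $b$ on $B_{3R}$ as in \eqref{b}, so large that $b\ge C_2$ and $\Lambda b^\beta\ge C_1$. For $s_1\le t\le s_2$ define
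\[
a(t)=\Big(\frac{s_2-t}\delta\Big)^q,\qquad H=e^{\kappa(t-s_1)}b,\qquad F=aS+S^\theta H^{1-\theta}+H .
\]
We claim that $\partial_tF^\beta\ge\Delta F$.

As a function of $(S,H)$, the expression $F$ is concave, with partial derivatives $F_S>0$ and $F_H\ge1$. Hence $\Delta F\le F_S\Delta S+F_H\Delta H$. Also $\Delta H\le H^\beta\le F^{\beta-1}H$. Therefore
\begin{equation}\label{bar}
\partial_tF^\beta-\Delta F\ge F^{\beta-1}\big[(\beta\kappa-1)H-\beta|a'|S\big]-F_S\Delta S .
\end{equation}
Where $S\le H$, both terms on the right are nonnegative, since $|a'|\le q/\delta$. Where $S>H$, we have
\[
-\Delta S\ge\Lambda S^\beta,\qquad SF_S\ge\tfrac\theta2F,\qquad a\le F/S\le3 .
\]
Using $|a'|=(q/\delta)a^m$ and $0\le m+\beta-2\le\beta$, we find there that
\[
\beta|a'|\,SF^{\beta-1}\le\frac{\beta q}\delta\Big(\frac FS\Big)^{m+\beta-2}FS^{\beta-1}\le\frac{\Lambda\theta}2FS^{\beta-1}\le-F_S\Delta S .
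\]
Together with \eqref{bar}, this proves the claim.

\emph{Step 3: conclusion.} By \eqref{s1}, $u^m\le F$ at time $s_1$. Moreover $F\to\infty$ at $\partial B_{3R}$. The comparison principle gives $u^m\le F$ up to time $s_2$, at which $a=0$. Hence $u(s_2)^n\le C(S^\beta+1)$ in $B_{2R}$, and $\int_{B_{2R}}u(s_2)^n\le C$. Theorem \ref{est}(ii) with $r=n$ completes the proof.
\end{proof}

\subsection{The family of solutions $u_\lambda$}

Let $\sigma_1,\sigma_2,\dots$ be probability measures with compact supports in $Q$. Assume that their projections $\nu_i=\pi_\#\sigma_i$ satisfy
\begin{equation}\label{energy}
G*\nu_i\in L^\beta(\R^n).
\end{equation}
The control parameter is a sequence $\lambda=(\lambda_i)$ in the nonnegative cone $\ell^1_+$, with norm $|\lambda|=\sum\lambda_i$. The corresponding source is $\mu_\lambda=\sum\lambda_i\sigma_i$. We call $\lambda$ \emph{finite} if only finitely many $\lambda_i$ are nonzero, and we write $e_i$ for the unit sequences.

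Let $\rho_k(x)$ and $\tilde\rho_k(t)$ be mollifiers supported in $\{|x|<1/k\}$ and in $(0,1/k)$. For finite $\lambda$, let $u_{\lambda,k}$ be the smooth solution of \eqref{cp} with source $f_k=\mu_\lambda*(\rho_k\otimes\tilde\rho_k)$.

\begin{lemma}\label{family}
For every $\lambda\in\ell^1_+$ one can choose a solution $u_\lambda$ of \eqref{cp} with source $\mu_\lambda$, in such a way that $u_0=c$ and
\begin{equation}\label{lip}
\|(u_\lambda-u_{\lambda'})_+(t)\|_1\le\sum_i(\lambda_i-\lambda_i')_+\qquad\text{for a.e. }t .
\end{equation}
Along a subsequence independent of $\lambda$, we have $u_{\lambda,k}\to u_\lambda$ in $L^1(B\times(0,T))$ for every finite $\lambda$ and every ball $B$.
\end{lemma}

\begin{proof}
Fix a finite $\lambda$, and write $u_k=u_{\lambda,k}$ and $\nu=\sum\lambda_i\nu_i$. By \eqref{contr}, $\|u_k(t)-c\|_1\le|\lambda|$. We show that $(u_k)$ is relatively compact in $L^1(B\times(0,T))$.

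First, we have
\[
\partial_t(1/u_k)=-\operatorname{div}(u_k^{-2}\nabla u_k^m)-2m\,u_k^{m-4}|\nabla u_k|^2-u_k^{-2}f_k .
\]
Integration over $Q$ gives $2m\iint u_k^{m-4}|\nabla u_k|^2\le c^{-2}|\lambda|$. Since $u_k\ge c$, the sequence $1/u_k$ is bounded in $L^2(0,T;H^1(B))$, and its time derivative is bounded in $L^1(0,T;H^{-n-1}(B))$. By \cite[Corollary 4]{simon}, a subsequence of $(u_k)$ converges almost everywhere. The limit is finite by Fatou's lemma.

Next we prove equi-integrability. Let $w_k=\int_0^T(u_k^m-c^m)\,dt$. Then $\|w_k\|_\beta\le T|\lambda|^m$ and $-\Delta w_k\le\nu*\rho_k$, so
\[
0\le w_k\le G*\nu*\rho_k+G*w_k .
\]
The first term on the right converges in $L^\beta$ by \eqref{energy}, and the second is bounded in $W^{2,\beta}$. Thus $(w_k^\beta)$ is equi-integrable on $B$.

Given $t\in(0,T)$ and $\delta>0$, let $v$ solve \eqref{fde} with $v(t-\delta)=u_k(t-\delta)$, where $u_k=c$ for negative times. By \eqref{contr} and \eqref{BC}, we have $v\le u_k$ and
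\[
\|u_k(t)-v(t)\|_1\le\int_{t-\delta}^t\|f_k\|_1\,d\tau,\qquad v(t)^m\le qc^m+\frac q\delta w_k .
\]
Integrating in $t$, we obtain
\[
\Big\|\Big(u_k-\big(qc^m+\tfrac q\delta w_k\big)^\beta\Big)_+\Big\|_{L^1(Q)}\le\delta|\lambda| .
\]
As $\delta$ is arbitrary, $(u_k)$ is equi-integrable on $B\times(0,T)$. Vitali's theorem gives the compactness, and every limit solves \eqref{cp}.

A diagonal argument gives one subsequence that converges for all finite $\lambda$ with rational entries. By \eqref{contr}, it converges for all finite $\lambda$, and the limits satisfy \eqref{lip}. Finally, \eqref{lip} extends the map $\lambda\mapsto u_\lambda$ to $\ell^1_+$ by continuity, and \eqref{cp} is preserved in the limit.
\end{proof}

For $n\ge3$ put $U_i=N*\nu_i$ and $P_\lambda(t)=N*(u_\lambda(t)-c)$.

\begin{lemma}\label{props}
Assume that all $\sigma_i$ are supported in $K$ and, if $2q\le n$, that all $U_i$ are tame. Let $\lambda$ be finite.
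\begin{enumerate}[\upshape(i)]
\item If $n\ge3$, there is a set $J\subset[0,T)$ of full measure, containing $0$, such that for $t'<t$ in $J$,
\[
P_\lambda(t)\le P_\lambda(t')+\sum_{i\in I}\lambda_iU_i\qquad\text{a.e. in }\R^n .
\]
Here $P_\lambda(0)=0$, and $I$ consists of those $i$ for which $\supp\sigma_i$ meets $\R^n\times[t',t]$.
\item The function $u_\lambda$ is smooth in $Q\setminus K$. When only a fixed finite set of coordinates varies, it depends continuously on $\lambda$, locally uniformly in $Q\setminus K$.
\item If $O\subset Q$ is open and $\esssup_Ou_\lambda>M>c$, then $u_\lambda>M$ a.e. in some nonempty open subset of $O$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u_k=u_{\lambda,k}$. Along a further subsequence, $u_k(t)\to u_\lambda(t)$ in $L^1_{\rm loc}(\R^n)$ for all $t$ in a set $J\ni0$ of full measure.

(i) The potential $P_k=N*(u_k-c)$ satisfies
\[
\partial_tP_k=-(u_k^m-c^m)+N*f_k\le N*f_k .
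\]
For large $k$, this gives $P_k(t)\le P_k(t')+\sum_{i\in I}\lambda_iU_i*\rho_k$. The functions $u_k(t)-c$ are bounded in $L^1$ and $N$ vanishes at infinity. Hence $P_k(t)\to P_\lambda(t)$ in $L^1_{\rm loc}$ for $t\in J$, and (i) follows.

(ii) Let $\lambda\le\bar\lambda$, where $\bar\lambda\ne0$ is finite. For $n\ge3$, the computation above gives $P_k(s)\le(\sum\bar\lambda_iU_i)*\rho_k$ for all $s$. On a compact cylinder in $Q\setminus K$, the source $f_k$ vanishes for large $k$. Lemma \ref{local} therefore bounds $u_k$ near each point of $Q\setminus K$, uniformly for large $k$ and $\lambda\le\bar\lambda$. Interior regularity gives smoothness and local equicontinuity of these $u_\lambda$. Continuity in $\lambda$ then follows from \eqref{lip}.

(iii) Choose $t\in J$ and a ball $B$ such that $\overline B\times\{t\}\subset O$ and $u_\lambda(t)>M$ on a subset of $B$ of positive measure. Let $h$ solve \eqref{fde} from time $t$, with datum $\min(u_\lambda(t),M+1)$ in $B$ and $c$ outside $B$. Applying \eqref{contr} to $h$ and $u_k$ and letting $k\to\infty$, we get $h\le u_\lambda$ a.e. at later times. The function $h$ is continuous at these times and attains its datum in $L^1$. So $h>M$ on a nonempty open subset of $O$.
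\end{proof}

\subsection{Selection of the control}

Assume now (h1)--(h3), let $D\subset Q$ be a bounded open set that meets $K^*$, and let $p>c|D|$. We first choose the measures $\sigma_i$.

Consider a closed ball contained in $Q$ whose interior meets $K^*$, and let $\Gamma$ be its intersection with $K^*$. By Lemma \ref{root}, $\pi(\Gamma)$ is not null. By Theorem \ref{cap}(ii) and Lemma \ref{tame}(i), it carries a probability measure that satisfies \eqref{energy} and, if $2q\le n$, has a tame potential. We lift this measure to $\Gamma$ by the Borel map $x\mapsto(x,\min\{t:(x,t)\in\Gamma\})$.

Let $\sigma_1$ come in this way from a ball contained in $D$, and let $\sigma_2,\sigma_3,\dots$ come from all such balls with rational centre and radius. Every neighbourhood of a point of $K^*$ then contains the support of some $\sigma_i$ with $i\ge2$. Define
\[
\varphi(\lambda)=\iint_Du_\lambda\,dx\,dt,\qquad\mathcal A=\{\lambda\text{ finite}:\ \lambda_1>0,\ \varphi(\lambda)=p\}.
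\]

\begin{lemma}\label{phi}
The function $\varphi$ is Lipschitz on $\ell^1_+$ with constant $T$, nondecreasing in each coordinate, and strictly increasing in $\lambda_1$. The set $\mathcal A$ is not empty.
\end{lemma}

\begin{proof}
The first two properties follow from \eqref{lip}. If two ordered solutions have the same integral over $D$, they coincide in $D$, and so do their sources. This gives strict monotonicity in $\lambda_1$. Testing \eqref{cp} with a function in $C_c^\infty(D)$ equal to $1$ on $\supp\sigma_1$ gives $s\le C(1+\varphi(se_1))$. Since $\varphi(0)=c|D|<p$, the intermediate value theorem provides $s>0$ with $\varphi(se_1)=p$.
\end{proof}

The next lemma makes the solution large near a given point of $K$, with almost no effect away from $K$. We inject mass near the foot of the segment from Lemma \ref{root}, and use only as much as is needed for a concentration to survive until the required time.

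\begin{lemma}\label{step}
Let $\lambda\in\mathcal A$, let $O\subset Q$ be an open set that meets $K$, let $\Gamma\subset Q\setminus K$ be compact, and let $M>c$ and $\varepsilon>0$. Then there is $\lambda'\in\mathcal A$ such that
\[
|\lambda'-\lambda|<\varepsilon,\qquad\sup_\Gamma|u_{\lambda'}-u_\lambda|<\varepsilon,\qquad\sup_{O\setminus K}u_{\lambda'}>M .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{props}(iii) and (h1), the last requirement follows from $\esssup_Ou_{\lambda'}>M$. We may therefore assume that $u_\lambda\le M$ a.e. in $O$, since otherwise $\lambda'=\lambda$ works.

Fix $(x_0,t_1)\in K\cap O$ and $r>0$ with $B_r(x_0)\times(t_1-r,t_1+r)\subset O$. Take $t_0$ from Lemma \ref{root}. Choose indices $i_j\ge2$ such that $\supp\sigma_{i_j}$ lies within distance $1/j$ of $(x_0,t_0)$.

\emph{Step 1: the threshold.} Fix $s_0>0$ with $Ts_0<p-\varphi(\lambda-\lambda_1e_1)$. By Lemma \ref{phi}, for $0\le s\le s_0$ there is a unique $g_j(s)\in[0,\lambda_1)$ such that
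\[
\lambda^j(s):=\lambda+se_{i_j}-g_j(s)e_1\in\mathcal A .
\]
Uniqueness implies that $g_j$ is continuous and that $g_j(0)=0$. Since $\varphi(\lambda-g_j(s)e_1)\ge p-Ts$, we have $g_j(s)\to0$ as $s\to0$, uniformly in $j$.

The set of those $s\in[0,s_0]$ for which $u_{\lambda^j(s)}\le M$ a.e. in $O$ contains $0$, and it is closed by \eqref{lip}. Let $s_j$ be its largest element, and put
\[
v_j=u_{\lambda^j(s_j)} .
\]
The norms $\|v_j(t)-c\|_1$ are at most $|\lambda|+s_0$ for a.e. $t$.

\emph{Step 2: $s_j\to0$.} Take $0\le\eta\in C_c^\infty(B_r(x_0))$ equal to $1$ near $x_0$. For $0<h<\min(r,t_0)$, take $\chi\in C_c^\infty(t_0-h,t_1+h)$ equal to $1$ near $[t_0,t_1]$, nondecreasing before this interval and nonincreasing after it. Test the equation for $v_j$ with $\eta\chi$. Since $v_j\le M$ wherever $\eta\chi'<0$, we obtain for large $j$
\begin{equation}\label{test}
s_j\le M\|\eta\|_1+\iint v_j^m\,\chi\,|\Delta\eta| .
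\end{equation}
If $t_0=t_1$, the last term is at most $2hM^m\|\Delta\eta\|_1$. We then choose first $\|\eta\|_1$ and afterwards $h$ small. If $t_0<t_1$, the last term is at most $C\|\Delta\eta\|_q$ by H\"older's inequality. In this case $\{x_0\}$ is null, so $\eta$ can be chosen with arbitrarily small $W^{2,q}$ norm.

In both cases \eqref{test} gives $s_j\to0$. Consequently $\lambda^j(s_j)\to\lambda$, and $v_j-u_\lambda\to0$ in $L^1(Q)$.

\emph{Step 3: bounds away from $K$.} We claim that, for large $j$, the functions $v_j$ are uniformly bounded near each $(y,\tau)\in Q\setminus K$. Choose $R,\delta>0$ with
\[
\overline B_{7R}(y)\times[\tau-5\delta,\tau+5\delta]\subset Q\setminus K .
\]
We apply Lemma \ref{local} from a time $t''\in(\tau-5\delta,\tau-3\delta)$, with $\rho$ the Dirac mass at the origin. All times are chosen outside the countably many exceptional sets of measure zero.

If $2q>n$, nothing more has to be checked. If $2q\le n$, put $U=\sum\lambda_iU_i$, which is tame, and $P_j(t)=N*(v_j(t)-c)$. It suffices to show that
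\begin{equation}\label{goal}
P_j(t'')\le U+C\qquad\text{a.e. in }B_{6R}(y),
\end{equation}
with $C$ independent of large $j$. Since $\{x_0\}\times[t_0,t_1]\subset K$, there are only three cases. In each we use Lemma \ref{props}(i).
\begin{itemize}
\item Let $y\ne x_0$. Decrease $R$ so that $7R<|y-x_0|$. For large $j$ the potentials $U_{i_j}$ are uniformly bounded in $B_{6R}(y)$, and $P_j(t'')\le U+s_0U_{i_j}$.
\item Let $y=x_0$ and $\tau<t_0$. For large $j$ the measure $\sigma_{i_j}$ acts only after time $t''$, so $P_j(t'')\le U$.
\item Let $y=x_0$ and $\tau>t_1$. Then $\tau-5\delta>t_1$. Decrease $R$ so that $7R<r$, and fix $t'$ with $t_1<t'<\min(t_1+r,\tau-5\delta)$. We have $v_j(t')\le M$ a.e. in $B_r(x_0)$, and $v_j(t')-c$ is bounded in $L^1$. Hence $P_j(t')\le C$ in $B_{6R}(x_0)$. For large $j$ the measure $\sigma_{i_j}$ acts only before time $t'$, so $P_j(t'')\le P_j(t')+U$.
\end{itemize}
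This proves \eqref{goal} and the claim.

\emph{Step 4: crossing the threshold.} By Steps 2 and 3 and equicontinuity, $v_j\to u_\lambda$ uniformly on $\Gamma$. Fix $j$ so large that $s_j<s_0$ and that the first two requirements hold for $\lambda^j(s_j)$. By Lemma \ref{props}(ii), they still hold for $\lambda'=\lambda^j(s)$ when $s$ is slightly larger than $s_j$. By the maximality of $s_j$, we have $\esssup_Ou_{\lambda'}>M$.
\end{proof}

We can now prove the two main theorems.

\begin{theorem}\label{control}
Let $n\ge1$, $0<m<1$ and $c>0$. Assume that $K$ satisfies \emph{(h1)--(h3)} and that the bounded open set $D\subset Q$ meets $K^*$. For every $p>c|D|$ there are a finite measure $\mu\ge0$ carried by $K^*$ and a solution $u$ of \eqref{cp}, smooth in $Q\setminus K$, such that $K$ is the singular set of $u$ and $\iint_Du=p$.
\end{theorem}

\begin{proof}
Let $O_1,O_2,\dots$ list the open balls in $Q$ with rational centre and radius that meet $K$, each of them infinitely often. Let $(\Gamma_j)$ be an increasing sequence of compact subsets of $Q\setminus K$ whose interiors cover $Q\setminus K$. Start from any $\lambda^0\in\mathcal A$. By Lemma \ref{step}, we can choose inductively $\lambda^j\in\mathcal A$ and $z_j\in O_j\setminus K$ such that
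\[
|\lambda^j-\lambda^{j-1}|<2^{-j},\qquad u_{\lambda^j}(z_j)>c+j,
\]
and
\[
|u_{\lambda^j}-u_{\lambda^{j-1}}|<2^{-j}\quad\text{on }\Gamma_j\cup\{z_1,\dots,z_{j-1}\}.
\]
Then $\lambda^j$ converges to some $\lambda^*\in\ell^1_+$, and $\varphi(\lambda^*)=p$. The functions $u_{\lambda^j}$ converge locally uniformly in $Q\setminus K$, and by \eqref{lip} their limit represents $u=u_{\lambda^*}$. So $u$ is a smooth solution in $Q\setminus K$. Finally, $u(z_j)>j-1$ for all $j$, and hence $u$ is unbounded near every point of $K$. Take $\mu=\mu_{\lambda^*}$.
\end{proof}

\begin{theorem}\label{main}
Let $n\ge1$ and $0<m<1$. A relatively closed set $K\subset Q$ is the singular set of a nonnegative solution of \eqref{fde} if and only if it satisfies \emph{(h1)} and \emph{(h2)}. In that case the solution can be chosen smooth and positive in $Q\setminus K$.
\end{theorem}

\begin{proof}
Necessity is Lemma \ref{nec}. Conversely, assume (h1) and (h2). In the strip $\R^n\times(-1,T)$, the set $\widetilde K=K\cup(\R^n\times\{0\})$ is closed, and $\widetilde K^*$ contains $\R^n\times\{0\}$. After a shift in time, $\widetilde K$ satisfies (h1)--(h3). Apply Theorem \ref{control} to $\widetilde K$, with any admissible $c$, $D$ and $p$, and restrict the solution to $Q$.
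\end{proof}

\begin{remark}
If $K$ is nonempty, compact and contained in $D$, then (h3) is automatic, and (h2) implies $K^*\ne\emptyset$. In this case the control problem is solvable if and only if (h1) and (h2) hold and $p>c|D|$.
\end{remark}

\begin{remark}
Theorem \ref{main} also holds in $\Omega\times(0,T)$ for every open $\Omega\subset\R^n$. The proof of necessity is local. For sufficiency, apply the theorem to $K\cup(\partial\Omega\times(0,T))$.
\end{remark}

\section{Removable sets and moving points}

We call $K$ \emph{removable} if every solution in $Q\setminus K$ is the restriction of a solution in $Q$. No bound on the solution near $K$ is assumed.

\begin{theorem}\label{rem}
A relatively closed set $K\subset Q$ is removable if and only if $\pi(K)$ is null and \emph{(h3)} holds. In particular, a compact set $K\subset Q$ is removable if and only if
\[
C_{2,\frac1{1-m}}(\pi(K))=0 .
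\]
\end{theorem}

\begin{proof}
Assume that $\pi(K)$ is null and that (h3) holds. Then $K$ has Lebesgue measure zero. Let $u$ be a solution in $Q\setminus K$, and let $\Sigma\subset K$ be the closed set of points near which $u$ is unbounded.

For $\zeta\in C_c^\infty(Q\setminus\Sigma)$, take the functions $\eta_j$ of Theorem \ref{cap}(i) for the set $\pi(K\cap\supp\zeta)$. Test the equation with $(1-\eta_j)\zeta$ and let $j\to\infty$. This shows that $u$ is a distributional solution in $Q\setminus\Sigma$. By Lemma \ref{approx}, it extends to a solution there, with singular set $\Sigma$. So $\Sigma$ satisfies (h2) by Lemma \ref{nec}, and it inherits (h3). Since $\Sigma^*=\emptyset$, Lemma \ref{root} gives $\Sigma=\emptyset$.

For the converse, by Theorem \ref{main} it suffices to find a nonempty closed subset of $K$ that satisfies (h1) and (h2). If (h3) fails, take a segment $\{x\}\times(0,\delta]\subset K$. If $K$ has interior points, take a set $\overline B\times\{t\}\subset K$. If $K$ has empty interior and $\pi(K)$ is not null, take $K^*$ and use Lemma \ref{root}.
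\end{proof}

We say that a continuous path $\xi:(0,T)\to\R^n$ \emph{carries a singularity} if its graph $\{(\xi(t),t):0<t<T\}$ is the singular set of a solution.

\begin{theorem}\label{path}
A continuous path $\xi$ carries a singularity if and only if every arc $\xi([a,b])$, with $0<a<b<T$, either reduces to a point or has positive capacity $C_{2,q}$.
\end{theorem}

\begin{proof}
The graph $K$ is closed in $Q$ and satisfies (h1). Suppose that it satisfies (h2) and that $\xi([a,b])$ is null. For $a<t<b$ we have $(\xi(t),t)\notin K^*$, so $\xi$ is constant on a left neighbourhood of $t$. By continuity, $\xi$ is constant on $[a,b]$.

Conversely, assume the condition on arcs. If $(\xi(t),t)\notin K^*$, then $\xi([t-\delta,t])$ is null for small $\delta$, and so it is a point. This is (h2). Now apply Theorem \ref{main}.
\end{proof}

\begin{examB}
Let $n\ge3$. We combine Theorem \ref{path} with Theorem \ref{cap}(iii).
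\begin{enumerate}[(1)]
\item If $m>(n-3)/(n-1)$, then $n-2q<1$. A connected set with more than one point has Hausdorff dimension at least $1$. Hence \emph{every} continuous path carries a singularity, however rough it is and however often it stops. If $m\le(n-3)/(n-1)$, the only locally rectifiable paths that do so are the constant ones.
\item Almost surely, all arcs of a Brownian path have dimension $2$ and zero $\mathcal H^2$ measure \cite[Chapter 4]{mp}. Such a path therefore carries a singularity if and only if $m>(n-4)/(n-2)$.
\item We always have $n-2q<n-2$. So a path whose arcs all have dimension at least $n-2$ carries a singularity for every $m\in(0,1)$.
\item For $m=(n-2)/(n+2)$, positive solutions give conformally flat Yamabe flows $u^{4/(n+2)}|dx|^2$, after a linear change of time. Here $n-2q=(n-2)/2$. A blow-up point of the conformal factor can follow a nonconstant rectifiable path only for $n=3$, and a Brownian path exactly for $n=3,4,5$.
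\end{enumerate}
\end{examB}

\section{Extension to general sources}

Lemma \ref{family} also determines which measures can serve as controls at all. The result is the counterpart, for sources in space-time, of Pierre's theorem on initial data \cite{pierre}.

\begin{theorem}\label{meas}
For a finite measure $\mu\ge0$ on $Q$, the following are equivalent.
\begin{enumerate}[\upshape(i)]
\item Problem \eqref{cp} has a solution.
\item There is $0\le u\in L^1_{\rm loc}(Q)$ with $u_t-\Delta u^m=\mu$ in $\mathcal D'(Q)$.
\item $\mu(E\times(0,T))=0$ for every null Borel set $E\subset\R^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (ii). Let $E$ be compact and null, take $\eta_j$ from Theorem \ref{cap}(i) with supports in a fixed ball, and let $0\le\chi\in C_c^\infty(0,T)$. Since $u^m\in L^\beta_{\rm loc}(Q)$,
\[
\int_{E\times(0,T)}\chi\,d\mu\le\iint\big(u\,\eta_j|\chi'|+u^m\chi|\Delta\eta_j|\big)\longrightarrow0 .
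\]
Inner regularity gives (iii).

Assume (iii), and let $\nu=\pi_\#\mu$. By \cite[Lemme 4.2]{bp}, a finite nonnegative measure that vanishes on null sets is an increasing limit of nonnegative measures in $W^{-2,\beta}$. Hence $\nu=\sum h_i\nu$, with $h_i\ge0$ and $G*(h_i\nu)\in L^\beta$. Split each measure $h_i(x)\mu$ along a countable partition of $Q$ into relatively compact Borel sets, and normalize the nonzero pieces. This writes $\mu$ as $\mu_\lambda$ for a family $(\sigma_i)$ satisfying \eqref{energy}. Lemma \ref{family} gives (i).
\end{proof}

For example, the unit point source $\delta_{\xi(t)}\,dt$ is admissible exactly when the path $\xi$ spends zero time in each null set.

\section{Conclusions}

For the fast diffusion equation, the singular sets that can be prescribed are described by one local alternative: (a) where the swept region has positive capacity, any closed nowhere dense configuration is possible; (b) elsewhere a singularity can neither appear nor move, but it can stay at rest and then disappear at any chosen time. Under the hypotheses of Theorem \ref{control}, an integral condition of the kind considered in \cite{psd} can be imposed as well.

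Two questions are not addressed here. Singularity has been understood as local unboundedness, and we obtain no asymptotic profile such as those found for smooth curves in \cite{fty19,fkty}. We also do not prove that a singular source determines the solution of \eqref{cp} uniquely, since the selection made in Lemma \ref{family} suffices for our results.

\begin{thebibliography}{99}

\bibitem{psd} Precup, R.; Stan, A.; Du, W.-S. Control of semilinear differential equations with moving singularities. arXiv:2505.11531, \textbf{2025}.

\bibitem{fty24} Fila, M.; Takahashi, J.; Yanagida, E. Solutions with moving singularities for a one-dimensional nonlinear diffusion equation. \textit{Math. Ann.} \textbf{2024}, https://doi.org/10.1007/s00208-024-02882-0.

\bibitem{fty19} Fila, M.; Takahashi, J.; Yanagida, E. Solutions with moving singularities for equations of porous medium type. \textit{Nonlinear Anal.} \textbf{2019}, 179, 237--253.

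\bibitem{fm} Fila, M.; Mackov\'a, P. Fast diffusion equation: uniqueness of solutions with a moving singularity. arXiv:2304.13433, \textbf{2023}.

\bibitem{fmty} Fila, M.; Mackov\'a, P.; Takahashi, J.; Yanagida, E. Anisotropic and isotropic persistent singularities of solutions of the fast diffusion equation. arXiv:2111.08068, \textbf{2021}.

\bibitem{fkty} Fila, M.; King, J.R.; Takahashi, J.; Yanagida, E. Solutions with snaking singularities for the fast diffusion equation. \textit{Trans. Amer. Math. Soc.} \textbf{2021}, 374, 8775--8792.

\bibitem{bf} Brezis, H.; Friedman, A. Nonlinear parabolic equations involving measures as initial conditions. \textit{J. Math. Pures Appl.} \textbf{1983}, 62, 73--97.

\bibitem{pierre} Pierre, M. Nonlinear fast diffusion with measures as data. In \textit{Nonlinear Parabolic Equations: Qualitative Properties of Solutions}; Pitman Res. Notes Math. Ser. 149; Longman: Harlow, 1987; pp. 179--188.

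\bibitem{cv} Chasseigne, E.; V\'azquez, J.L. Theory of extended solutions for fast-diffusion equations in optimal classes of data. Radiation from singularities. \textit{Arch. Ration. Mech. Anal.} \textbf{2002}, 164, 133--187.

\bibitem{vaz06} V\'azquez, J.L. \textit{Smoothing and Decay Estimates for Nonlinear Diffusion Equations}; Oxford University Press: Oxford, 2006.

\bibitem{schulz} Schulz, M.B. Incomplete Yamabe flows and removable singularities. \textit{J. Funct. Anal.} \textbf{2020}, 278, 108475.

\bibitem{ty} Takahashi, J.; Yanagida, E. Removability of time-dependent singularities in the heat equation. arXiv:1304.5147, \textbf{2013}.

\bibitem{hp} Herrero, M.A.; Pierre, M. The Cauchy problem for $u_t=\Delta u^m$ when $0<m<1$. \textit{Trans. Amer. Math. Soc.} \textbf{1985}, 291, 145--158.

\bibitem{bp} Baras, P.; Pierre, M. Singularit\'es \'eliminables pour des \'equations semi-lin\'eaires. \textit{Ann. Inst. Fourier} \textbf{1984}, 34, 185--206.

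\bibitem{ah} Adams, D.R.; Hedberg, L.I. \textit{Function Spaces and Potential Theory}; Springer: Berlin, 1996.

\bibitem{bv} Bonforte, M.; V\'azquez, J.L. Positivity, local smoothing, and Harnack inequalities for very fast diffusion equations. \textit{Adv. Math.} \textbf{2010}, 223, 529--578.

\bibitem{sacks} Sacks, P.E. Continuity of solutions of a singular parabolic equation. \textit{Nonlinear Anal.} \textbf{1983}, 7, 387--409.

\bibitem{lsu} Lady\v{z}enskaja, O.A.; Solonnikov, V.A.; Ural'ceva, N.N. \textit{Linear and Quasilinear Equations of Parabolic Type}; AMS: Providence, 1968.

\bibitem{vaz07} V\'azquez, J.L. \textit{The Porous Medium Equation: Mathematical Theory}; Oxford University Press: Oxford, 2007.

\bibitem{bc} B\'enilan, P.; Crandall, M.G. Regularizing effects of homogeneous evolution equations. In \textit{Contributions to Analysis and Geometry}; Johns Hopkins University Press: Baltimore, 1981; pp. 23--39.

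\bibitem{kv} Kalton, N.J.; Verbitsky, I.E. Nonlinear equations and weighted norm inequalities. \textit{Trans. Amer. Math. Soc.} \textbf{1999}, 351, 3441--3497.

\bibitem{simon} Simon, J. Compact sets in the space $L^p(0,T;B)$. \textit{Ann. Mat. Pura Appl.} \textbf{1987}, 146, 65--96.

\bibitem{mp} M\"orters, P.; Peres, Y. \textit{Brownian Motion}; Cambridge University Press: Cambridge, 2010.

\end{thebibliography}
\end{document}
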